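# On the Number of Linear Programs Needed to Solve a D.C. Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in every fixed dimension $n$, the worst-case complexity of prismatic branch and bound for minimizing a difference of two convex functions over a compact convex set. We give a subdivision rule that splits one edge at a time, at a point computed from function values. With this rule, a point that is optimal and feasible up to $\varepsilon$ is found with $O(\varepsilon^{-n/2})$ linear programs of constant size, function evaluations and arithmetic operations. No differentiability is assumed, and no deterministic method based on values and subgradients achieves a better order. The position of the splitting point is essential. Every radial subdivision process that ignores the data, such as longest-edge bisection, needs $\Omega(\varepsilon^{1-n})$ simplices in the worst case. If edges are split at their midpoints, the exponent is at least $n-O(\sqrt{n\log n})$, however the edges are selected.

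**Key words.** Global optimization, d.c. programming, branch and bound, prismatic partition, radial subdivision, complexity, Macbeath region

## 1. Introduction

This paper is concerned with the cost of solving

$$\text{glob min}\ (f(x)-g(x))\quad\text{s.t. } h(x)\le 0, \tag{P}$$

where $f,g,h:\mathbb R^n\to\mathbb R$ are convex. Several convex constraints are merged by taking their maximum. The feasible set $D$ is assumed to be nonempty and to lie in a given $n$-simplex $S$ of diameter $d$. Let $v^*$ be the optimal value. An *$\varepsilon$-solution* is a point $x\in S$ with

$$h(x)\le\varepsilon,\qquad f(x)-g(x)\le v^*+\varepsilon .$$

Horst, Phong, Thoai and de Vries (1991) treat (P) by branch and bound over the vertical prisms above the members of a simplicial partition of $S$. On each simplex, $g$ is interpolated at the vertices and $f,h$ are replaced by cutting planes, so that each bound costs one linear program. Their aim was to avoid the vertex enumeration that makes pure outer approximation expensive. They proved convergence for exhaustive radial subdivision processes and used bisection in their computations. Their analysis does not say how many linear programs are needed, or whether abandoning vertex enumeration makes the rate of convergence worse. The choice of subdivision points was studied by Tuy (1991), and convergence under the data-dependent $\omega$-subdivision was proved for concave minimization by Locatelli and Raber (2000).

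Approximation theory suggests which rate to hope for. A convex body in $\mathbb R^{n+1}$ can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-n/2})$ facets or vertices (Dudley (1974), Bronshteyn and Ivanov (1975)). Adaptive methods attain this number of cuts or points, but they maintain the whole approximating polytope (see Lotov *et al.* (2004)). Likewise, the bounds of Pirani (2026) for smooth d.c. functions count globally solved nonconvex subproblems and not the work inside them. The closest geometric result is that of Arya *et al.* (2022), who construct a polytope whose total number of faces is $O(\varepsilon^{-n/2})$. Their construction does not proceed by successive subdivision. For nested subdivisions, optimal rates were obtained by Rote (1992) for $n=1$, and by Mirebeau and Cohen (2012) for $n=2$ and smooth strictly convex functions.

Two difficulties arise in general. A nonsmooth convex function requires very thin simplices, whose orientation varies with position and scale. Moreover, a branch and bound method can never remove a face it has created, and each new face is tied to the vertices already present.

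We show that these difficulties cost only a constant factor, provided the subdivision points are chosen properly. Let $L$ be a known Lipschitz constant of $f+g+h$ on $S_d=\{x:\operatorname{dist}(x,S)\le d\}$, and let $0<\varepsilon\le Ld$.

1. There is a rule, using only splits of single edges, with which the prismatic method finds an $\varepsilon$-solution after at most $C_n(Ld/\varepsilon)^{n/2}$ linear programs of constant size. The total work has the same order, without a logarithmic factor (Theorems 1 and 2). The exponent is optimal among all deterministic methods that use values and subgradients.
2. Every radial subdivision process that is independent of the data needs $\Omega(\varepsilon^{1-n})$ simplices in the worst case (Theorem 3). Longest-edge bisection is therefore suboptimal for all $n\ge3$.
3. If edges are always split at their midpoints, there is a fixed instance that needs $\Omega(\varepsilon^{-\gamma})$ simplices, where $\gamma=n-3\sqrt{2n\log_2(n+1)}$. This holds even if the edges are chosen with complete knowledge of the instance (Theorem 4). In high dimension, midpoint rules thus need nearly the square of the optimal worst-case number.

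These results concern fixed $n$ and small $\varepsilon$. Our constant $C_n$ is very large, and we make no claim about practical performance.

Section 2 outlines the method and Section 3 develops its basic operations. The algorithm is stated and analysed in Section 4. The lower bounds are proved in Section 5.

## 2. Outline of the Method

An *edge split* of a simplex $U=[v^0,\dots,v^n]$ chooses a point $r$ in the relative interior of an edge $[v^i,v^j]$. It replaces $U$ by the two simplices in which $r$ takes the place of $v^i$ and of $v^j$, respectively. This is the simplest radial subdivision, and it divides the prism $U\times\mathbb R$ into two prisms. A *split partition* is the result of finitely many successive edge splits.

For a convex function $\varphi$, let $I_U\varphi$ be the affine function that agrees with $\varphi$ at the vertices of $U$, and put

$$e(\varphi,U)=\max_{x\in U}\,\bigl(I_U\varphi(x)-\varphi(x)\bigr).$$

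Our main task is to construct a small split partition of $S$ with $e(\varphi,U)\le\varepsilon$ for all its members. For problem (P) we take $\varphi=f+g+h$.

The construction has two stages. In the first, $S$ is bisected regularly into $O(\varepsilon^{-n/2})$ simplices $Q$. The error on $Q$ is then at most $\tau(Q)\varepsilon$, where the numbers $\tau(Q)$ are bounded on average but may be as large as $\varepsilon^{-1/2}$.

The second stage refines each $Q$ in *rounds*. A round estimates the shape of the region around the current simplex on which $\varphi$ is nearly affine, and cuts the simplex along a grid adapted to this shape. Edge splits cannot produce the grid itself, but they can produce a refinement of it with few simplices in each grid cell. The excess accumulated over all rounds is a small power of $\tau(Q)$. A volume estimate in the space of subgradients shows that this excess changes the total only by a constant factor.

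In Sections 3 and 4, the constants in $O(\cdot)$ depend only on $n$. Arithmetic operations and comparisons of real numbers have unit cost, and $|\cdot|$ is the Euclidean norm.

## 3. Basic Operations

### 3.1. NORMALIZATION AND REGULAR BISECTION

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz on $S_d$, and let $0<\varepsilon\le Ld$. Let $N$ be the least power of two with

$$N\ge N_0,\qquad N^2\ge\sqrt n\,Ld/\varepsilon,$$

where $N_0$ depends only on $n$. Then $N^n=O((Ld/\varepsilon)^{n/2})$.

In the analysis we replace $\varphi$ by $\inf_{y\in S_d}(\varphi(y)+L|x-y|)$. This function is convex and $L$-Lipschitz on $\mathbb R^n$, and it agrees with $\varphi$ on $S_d$. We shall see in Section 3.4 that, for suitable $N_0$, only points of $S_d$ are evaluated. The replacement therefore does not affect the computation.

If $S=[s^0,\dots,s^n]$, the map $\Phi(x)=s^0+\sum_i x_i(s^i-s^{i-1})/N$ takes $\{N\ge x_1\ge\dots\ge x_n\ge0\}$ onto $S$ and has Lipschitz constant at most $\sqrt n\,d/N$. We describe the subdivision in these coordinates, keep the letter $S$ for the transformed simplex, and set

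$$\psi(x)=\varphi(\Phi(x))/\varepsilon+|x|^2 .$$

The function $\psi$ is convex and has Lipschitz constant $O(N)$ within distance $O(N)$ of $S$.

A *path simplex of side $a$* is the convex hull of a path of $n$ segments of length $a$ parallel to distinct coordinate axes. We bisect it as in Maubach (1995). Split the edge joining the ends of the path at its midpoint. Each child retains a path with one segment fewer, and we repeat the operation on that path. After $n$ levels, the vertices of each piece are the centres of a chain of faces of a cube of side $a$. The $2^n$ pieces are therefore path simplices of side $a/2$.

The first stage applies this procedure $\log_2N$ times. It produces a partition $\mathcal Q$ of $S$ into $N^n$ path simplices of side 1 with integer vertices.

### 3.2. CUTTING A SIMPLEX ALONG A GRID

LEMMA 1. *For every $\delta>0$ there is a constant $C(n,\delta)$ with the following property. Let a simplex $U$ lie in a parallelepiped that is divided into $m^n$ equal cells by a regular grid. Then $U$ has a split partition in which every member lies in a cell and every cell contains at most $C(n,\delta)m^\delta$ members. For fixed $n,m,\delta$, it can be constructed with a bounded number of operations.*

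*Proof.* We first describe how to *cut* a simplex at a level $a$ of an affine function $\ell$. As long as some piece has an edge whose ends lie strictly on opposite sides of $\{\ell=a\}$, split that edge where $\ell=a$. In both children, the number of vertices off the hyperplane decreases by one. Hence we obtain at most $2^n$ pieces, each on one side of the hyperplane.

All new vertices lie on the hyperplane, and in every split one child loses a vertex with $\ell>a$. Consequently, *at most one piece retains all the original vertices with $\ell>a$.*

Now consider levels $a_0<a_1<\cdots$ and the slabs between consecutive levels. Suppose a simplex lies in the first $m$ slabs and has at most $j$ vertices with $\ell>a_0$. Let $F_j(m)$ be the least number such that, in every such situation, the simplex has a split partition with each member in a slab and at most $F_j(m)$ members in each slab. No full-dimensional simplex qualifies for $j=0$, so $F_0=0$. Put $F=F_{n+1}$. This is finite, since we can cut at every level. We claim that for $j\ge1$ and every integer $r\ge2$,

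$$F_j(m)\le 2^nF(\lceil m/r\rceil)+2^n r\,F_{j-1}(m). \tag{1}$$

Group the slabs into at most $r$ consecutive blocks of at most $\lceil m/r\rceil$ slabs, and cut at the top of the first block. The lower pieces lie in that block, so each can be refined with at most $F(\lceil m/r\rceil)$ members per slab. With at most one exception, the upper pieces have at most $j-1$ vertices strictly above the cut, and each of these can be refined with at most $F_{j-1}(m)$ members per slab. Cut the exceptional piece at the top of the next block, and continue in the same way. A given slab receives members from at most $2^n$ lower pieces and at most $2^nr$ upper pieces. This proves (1).

Using (1) with $r=r_j$ for $j=n+1,\dots,1$ gives

$$F(m)\le\sum_{j=1}^{n+1}A_jF(\lceil m/r_j\rceil),\qquad A_j=2^n\prod_{i>j}(2^nr_i).$$

Put $\eta=\delta/n$. Since $A_j$ involves only the $r_i$ with $i>j$, we can choose $r_{n+1},r_n,\dots,r_1\ge3$, in this order, so that $A_j(2/r_j)^\eta\le1/(n+1)$. For $m\ge\max_jr_j$ we have $\lceil m/r_j\rceil\le2m/r_j<m$. Induction on $m$ now gives $F(m)\le Cm^\eta$, where $C$ is chosen to cover the smaller values of $m$.

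Apply this construction to the $n$ families of parallel grid hyperplanes in turn. Each cell receives at most $(Cm^\eta)^n$ members. The construction is an explicit recursion whose size is bounded in terms of $n,m,\delta$. □

We take $\delta=1/8$ and fix $m=m(n)$ so large that

$$s:=\frac{m}{32n}\ge2,\qquad 2^n\,C(n,1/8)\,m^{1/8}\le s^{1/4}. \tag{2}$$

### 3.3. FLAT REGIONS AND FRAMES

For $t>0$ define

$$\Delta_x(w)=\psi(x+w)+\psi(x-w)-2\psi(x),\qquad M_t(x)=\{w:\Delta_x(w)\le t\}.$$

The function $\Delta_x$ is even and convex, and it satisfies

$$\Delta_x(w)\ge2|w|^2,\qquad \Delta_x(\theta w)\le\theta\Delta_x(w)\quad(0\le\theta\le1). \tag{3}$$

Thus $M_t(x)$ is a symmetric convex body inside the ball of radius $\sqrt t$. These bodies are functional analogues of the regions of Macbeath (1952). The next lemma is a version of their classical overlap property (cf. Ewald *et al.* (1970)).

LEMMA 2. *If $y\in x+\frac12M_t(x)$, then $\frac14M_t(x)\subset M_t(y)\subset3M_t(x)$.*

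*Proof.* After subtracting an affine function we may assume $\psi\ge\psi(x)=0$. Then $\psi\le t$ on $x+M_t(x)$. For $w\in\frac12M_t(x)$ the points $y\pm w$ lie in this set, so $\Delta_y(w)\le2t$. By (3), $w/2\in M_t(y)$, which gives the first inclusion.

Write $y=x+a$, so that $\psi(y)\le t/2$ and $\psi(x-2a)\le t$. Let $w\in M_t(y)$. From $x\pm\frac23w=\frac23(y\pm w)+\frac13(x-2a)$ we obtain

$$\Delta_x(\tfrac23w)\le\tfrac23\bigl(t+2\psi(y)\bigr)+\tfrac23t\le2t .$$

Hence $w/3\in M_t(x)$. □

A *frame* of a symmetric convex body $M$ is a nonsingular matrix $B$ whose columns lie in $M$ and for which $M\subset4B[-1,1]^n$. We compute one by determinant doubling, as is done for barycentric spanners (Awerbuch and Kleinberg (2008)). Let

$$Z=\{z\in\tfrac1n\mathbb Z^n:\|z\|_\infty=2\}.$$

Start with any nonsingular $B$ whose columns lie in $M$. While $Bz\in M$ for some $z\in Z$, choose $j$ with $|z_j|=2$ and replace column $j$ by $Bz$. Each replacement doubles $|\det B|$, so the procedure stops.

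The result is a frame. Otherwise $M$ contains a point $Bw$ with $\|w\|_\infty=4$. Rounding $w/2$ to $\frac1n\mathbb Z^n$ gives a point $z=(w+a)/2\in Z$ with $\|a\|_1\le1$. Since $Ba\in M$, we get $Bz\in M$, a contradiction.

### 3.4. SUBDIVISION OF PRISMS

For a simplex $U$ with barycentre $c$ and vertices $v^i$, put

$$\tau(U)=\max_i\Delta_c\bigl(4(v^i-c)\bigr),\qquad\text{so that}\qquad U\subset c+\tfrac14M_{\tau(U)}(c). \tag{4}$$

DEFINITION 1. The *subdivision rule* first produces $\mathcal Q$. It then treats each member $U$ of $\mathcal Q$, and each simplex $U$ produced by a completed round, as follows. If $\tau(U)\le1$, then $U$ is *final*. Otherwise a *round* is applied to $U$: compute a frame $B$ of $M_{\tau(U)}(c)$, and subdivide $U$ by Lemma 1 in the parallelepiped $c+B[-1,1]^n$, with $m$ as in (2). The resulting simplices are the *successors* of $U$.

The parallelepiped contains $U$ by (4). The rule defines a binary tree of edge splits, in which each round occupies a subtree of bounded size. Put

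$$\rho=\frac1{50m},\qquad R(x)=x+\rho M_1(x).$$

LEMMA 3. *Suppose a round is applied to $U\subset Q\in\mathcal Q$.*

(a) *Every successor $U'$ satisfies $\tau(U')\le\tau(U)/s$.*

(b) *For every $x$, the set $R(x)$ meets at most $s^{1/4}$ successors of $U$.*

(c) *The round can be carried out with $O(1+\log\tau(Q))$ operations and values of $\psi$. These values are taken within distance $O(\sqrt{\tau(Q)})$ of $Q$.*

*Proof.* Write $t=\tau(U)>1$.

(a) Let $c'$ be the barycentre of $U'$ and $v$ one of its vertices. Both lie in one grid cell, so $\|B^{-1}(v-c')\|_1\le2n/m$. By (4) and Lemma 2,

$$4(v-c')\in\frac{8n}{m}M_t(c)\subset\frac{32n}{m}M_t(c')=\frac1sM_t(c').$$

The assertion follows from (3).

(b) We may assume that there is a point $y\in R(x)\cap U$. Two applications of Lemma 2 give

$$M_1(x)\subset4M_1(y)\subset4M_t(y)\subset12M_t(c)\subset48B[-1,1]^n .$$

In the coordinates defined by $B$, the extent of $R(x)$ along each axis is at most $96\rho$, which is less than the mesh width $2/m$. So $R(x)$ meets at most $2^n$ cells, and (2) applies.

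(c) Let $c_Q$ be the barycentre of $Q$ and $q=\tau(Q)$. By (a), $q\ge t$. By (4), Lemma 2 and (3),

$$Q-c_Q\subset\tfrac14M_q(c_Q)\subset M_q(c)\subset qM_1(c)\subset qM_t(c).$$

We can therefore start the frame computation with the columns $(v-c_Q)/q$ for $n$ of the vertices $v$ of $Q$. The initial determinant has absolute value $q^{-n}/(n+1)$. All columns that occur have length at most $\sqrt q$, so $|\det B|$ never exceeds $q^{n/2}$. Hence there are $O(1+\log q)$ doublings. Each search through $Z$ uses $O(1)$ values within distance $O(\sqrt q)$ of $c$. The rest of the round, including the computation of $\tau$ for the successors, has bounded cost. □

The Lipschitz bound on $\psi$ gives $\tau(Q)=O(N)$. By (a), the tree is finite and has depth $O(1+\log N)$. By (c), all evaluation points lie within distance $O(\sqrt N)$ of $S$, which is $O(d/\sqrt N)$ in the original coordinates. We fix $N_0$ so large that these points belong to $S_d$.

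### 3.5. LOWER BOUNDS

In this subsection we use the original coordinates. Given $U=[v^0,\dots,v^n]$ with barycentre $c$, let $a_f$ and $a_h$ be affine minorants of $f$ and $h$ that are exact at $c$. Consider

$$\begin{aligned}\beta(U)=\min\ &\ t-\sum_i\lambda_ig(v^i)\\ \text{s.t. }&\ a_f\Bigl(\sum_i\lambda_iv^i\Bigr)\le t,\quad a_h\Bigl(\sum_i\lambda_iv^i\Bigr)\le0,\\ &\ \sum_i\lambda_i=1,\quad\lambda\ge0,\end{aligned}\tag{LP}$$

with $\beta(U)=+\infty$ if there is no feasible point. Otherwise let $x_U=\sum_i\lambda_iv^i$ for an optimal $\lambda$. Apart from a sign and an additive constant, this is the bounding problem of Horst *et al.* (1991), with two local cuts in place of their accumulated cuts. Clearly $\beta(U)\le f(x)-g(x)$ for all $x\in U\cap D$.

LEMMA 4. *If $U$ is final, then $e(\varphi,U)\le\varepsilon$. If moreover $\varphi=f+g+h$ and (LP) is feasible, then*

$$h(x_U)\le\varepsilon,\qquad f(x_U)-g(x_U)\le\beta(U)+\varepsilon .$$

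*Proof.* By (3) and $\tau(U)\le1$, the inequality

$$\chi(v)+\chi(2c-v)-2\chi(c)\le\varepsilon/4$$

holds for $\chi=\varphi$ and every vertex $v$. If $\varphi=f+g+h$, it also holds for $\chi=f,g,h$, because second differences of convex functions are nonnegative.

Let $a$ be an affine minorant of $\chi$ that is exact at $c$. Since $\chi(2c-v)\ge a(2c-v)=2\chi(c)-a(v)$, we get $\chi(v)-a(v)\le\varepsilon/4$. Thus

$$a\le\chi\le I_U\chi\le a+\varepsilon/4\quad\text{on }U,$$

and all the assertions follow. □

## 4. The Algorithm

*Initialization.* Set $\varphi=f+g+h$, $\mathcal M=\{S\}$ and $\alpha=+\infty$.

*Iteration $k$* $(k=0,1,2,\dots)$

k.1. If $\mathcal M$ is empty, stop and return the incumbent. Otherwise remove a simplex $U$ from $\mathcal M$, for instance the one inserted last.

k.2. Solve (LP) for $U$. If it is infeasible, go to the next iteration.

k.3. If $h(x_U)\le\varepsilon$ and $f(x_U)-g(x_U)<\alpha$, make $x_U$ the incumbent and set $\alpha=f(x_U)-g(x_U)$.

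k.4. If $\beta(U)\ge\alpha-\varepsilon$, discard $U$. Otherwise perform the edge split that Definition 1 prescribes for $U$, and insert the two children into $\mathcal M$.

The splits of a round are computed and stored when the round begins. The analysis rests on two estimates, both in the coordinates of Section 3.1.

LEMMA 5. $\sum_{Q\in\mathcal Q}\tau(Q)=O(N^n)$.

*Proof.* The barycentres of the members of $\mathcal Q$ are distinct points of the lattice $\Lambda=\frac1{n+1}\mathbb Z^n$. The vectors $w=4(v-c)$ in (4) are nonzero elements of $\Lambda$ of length at most $4\sqrt n$, so there are $O(1)$ of them. Since $\Delta_c\ge0$, it suffices to show that $\sum_{c\in\Lambda\cap S}\Delta_c(w)=O(N^n)$ for each such $w$.

Divide $\Lambda\cap S$ into maximal progressions $c,c+w,\dots,c+jw$. Each begins within distance $|w|$ of the boundary of $S$, so there are $O(N^{n-1})$ of them. Along one progression the sum telescopes to

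$$\bigl[\psi(c+(j+1)w)-\psi(c+jw)\bigr]-\bigl[\psi(c)-\psi(c-w)\bigr]=O(N).\qquad\square$$

The second estimate says that few flat regions are small. The idea of pairing a Macbeath region with a dual region of reciprocal volume is taken from Arya *et al.* (2022). We prove directly the form that we need.

LEMMA 6. *There are finitely many points $x^i\in S$ such that, with $M^i=M_1(x^i)$, the sets $R(x^i)$ cover $S$, the sets $x^i+\frac\rho{13}M^i$ are pairwise disjoint, and*

$$\sum_i\frac1{\operatorname{vol}M^i}=O(N^n). \tag{5}$$

*Proof.* Take a maximal family with the disjointness property. It is finite, because for $x\in S$ the body $M_1(x)$ lies in the unit ball and contains a ball of radius proportional to $1/N$. For any $x\in S$, the set $x+\frac\rho{13}M_1(x)$ meets some $x^i+\frac\rho{13}M^i$, say at $y$. Lemma 2 gives $M_1(x)\subset4M_1(y)\subset12M^i$, and hence $x\in R(x^i)$.

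To prove (5), consider the 1-subdifferential

$$K^i=\{p:\psi(z)\ge\psi(x^i)+p^T(z-x^i)-1\ \text{ for all }z\}.$$

Taking $|z-x^i|=1$ shows that $K^i$ lies in a ball of radius $O(N)$ about the origin. Its support function is

$$H(w)=\inf_{\lambda>0}\frac{\psi(x^i+\lambda w)-\psi(x^i)+1}{\lambda}$$

(Rockafellar (1970), Section 23).

We claim that $K^i-K^i$ contains the polar body $(M^i)^\circ$. Neither set changes when an affine function is subtracted from $\psi$, so for this claim we may assume $\psi\ge\psi(x^i)=0$. Let $w$ be a boundary point of $M^i$, so that $\psi(x^i+w)+\psi(x^i-w)=1$. Considering $\lambda\le1$ and $\lambda\ge1$ separately gives

$$H(\pm w)\ge\min\{1,\psi(x^i\pm w)\}=\psi(x^i\pm w).$$

Thus $H(w)+H(-w)\ge1$, which proves the claim.

Let $p^i$ be the centroid of $K^i$. The standard inclusion $-(K^i-p^i)\subset n(K^i-p^i)$ yields $K^i-K^i\subset(n+1)(K^i-p^i)$. Put

$$\theta=\frac1{2n+2},\qquad P^i=p^i+\theta(M^i)^\circ .$$

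Then $p+\theta(M^i)^\circ\subset K^i$ for every $p\in P^i$. Write $\psi_p(z)=\psi(z)-p^Tz$, and let $\|\cdot\|_i$ be the norm with unit ball $M^i$. It follows that

$$\psi_p(z)\ge\psi_p(x^i)+\theta\|z-x^i\|_i-1\qquad(p\in P^i,\ z\in\mathbb R^n). \tag{6}$$

Fix $p$, let $\mu=\min\psi_p$, and let $E=\{z:\psi_p(z)\le\mu+3\}$. If $p\in P^i$, then (6) gives $\mu\le\psi_p(x^i)\le\mu+1$, and

$$x^i+M^i\subset E\subset x^i+(4/\theta)M^i .$$

The second inclusion follows from (6). The first holds because, for $w\in M^i$,

$$\psi_p(x^i+w)\le2\psi_p(x^i)+1-\psi_p(x^i-w)\le\mu+3 .$$

So the disjoint sets $x^i+\frac\rho{13}M^i$ with $p\in P^i$ lie in $E$, and each occupies at least the fraction $(\rho\theta/52)^n$ of its volume. Hence every $p$ belongs to $O(1)$ of the sets $P^i$, and $\sum_i\operatorname{vol}P^i=O(N^n)$.

Finally, by John's ellipsoid theorem, $\operatorname{vol}M\cdot\operatorname{vol}M^\circ$ has a positive lower bound depending only on $n$ for symmetric convex bodies $M$. Therefore $1/\operatorname{vol}M^i=O(\operatorname{vol}P^i)$, and (5) follows. □

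THEOREM 1. *Let $S$ be an $n$-simplex of diameter $d$, let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz on $S_d$, and let $0<\varepsilon\le Ld$. The subdivision rule produces a split partition of $S$ into at most $C_n(Ld/\varepsilon)^{n/2}$ simplices $U$, each with $e(\varphi,U)\le\varepsilon$. It uses at most $C_n(Ld/\varepsilon)^{n/2}$ values of $\varphi$ and arithmetic operations.*

*Proof.* The error bound is Lemma 4. The first stage, including the computation of all $\tau(Q)$, costs $O(N^n)$. Each round creates $O(1)$ simplices, so it suffices to show that the total cost $W$ of the rounds is $O(N^n)$.

Take the points $x^i$ of Lemma 6, and let $J$ be the set of pairs $(i,Q)$ with $Q\in\mathcal Q$, $\tau(Q)>1$ and $R(x^i)\cap Q\neq\emptyset$. Charge a round applied to $U\subset Q$ to a pair $(i,Q)$ for which $R(x^i)$ meets $U$.

By Lemma 3(b), at most $s^{j/4}$ of the simplices obtained from $Q$ by $j$ successive rounds meet $R(x^i)$. By Lemma 3(a), a further round is applied to such a simplex only if $s^j<\tau(Q)$. Hence $O(\tau(Q)^{1/4})$ rounds are charged to $(i,Q)$. By Lemma 3(c), their total cost is $O(\tau(Q)^{1/2})$. The Cauchy–Schwarz inequality gives

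$$W\le C\sum_J\tau(Q)^{1/2}\le C\Bigl(\sum_J\frac1{\operatorname{vol}M^i}\Bigr)^{1/2}\Bigl(\sum_J\tau(Q)\operatorname{vol}M^i\Bigr)^{1/2}. \tag{7}$$

Each $R(x^i)$ lies in a unit ball, so each $i$ occurs in $O(1)$ pairs. By (5), the first sum on the right of (7) is $O(N^n)$.

For fixed $Q$, the disjoint sets $x^i+\frac\rho{13}M^i$ with $(i,Q)\in J$ lie within distance 2 of $Q$. The corresponding volumes $\operatorname{vol}M^i$ therefore add up to $O(1)$. By Lemma 5, the second sum is also $O(N^n)$. Thus $W=O(N^n)$. □

THEOREM 2. *Let $f,g,h:\mathbb R^n\to\mathbb R$ be convex, let $\emptyset\ne D\subset S$, let $f+g+h$ be $L$-Lipschitz on $S_d$, and let $0<\varepsilon\le Ld$. The algorithm returns an $\varepsilon$-solution of (P) after solving $O((Ld/\varepsilon)^{n/2})$ linear programs (LP). The numbers of function values, of subgradients of $f$ and $h$, and of arithmetic operations are of the same order.*

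*Proof.* If a final simplex $U$ is reached and (LP) is feasible, then Lemma 4 shows that $\alpha\le\beta(U)+\varepsilon$ after Step k.3, so $U$ is discarded. The algorithm therefore explores a subtree of the tree of Theorem 1. Since the size of (LP) depends only on $n$, each node adds $O(1)$ to the cost.

At termination, an optimal point of (P) lies in some simplex $U$ that was not split. Its program (LP) was feasible, so $U$ was discarded in Step k.4, at a moment when $\alpha\le\beta(U)+\varepsilon\le v^*+\varepsilon$. The value $\alpha$ never increases, and every incumbent satisfies $h\le\varepsilon$. □

REMARK. No assumption on the dimension of $D$ was made. If a point $x^0$ with $h(x^0)=-b<0$ is known, the returned point can be made exactly feasible by moving it towards $x^0$ by the fraction $\varepsilon/(\varepsilon+b)$. Further valid cuts may be added to (LP) without affecting Lemma 4 or the bound on the number of linear programs.

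## 5. Worst-Case Examples

From now on $S$ is fixed, $D=S$, and constants may depend on $S$.

EXAMPLE 1. A standard argument in the style of Nemirovsky and Yudin (1983) shows that the exponent $n/2$ is optimal. Run any deterministic method based on values and subgradients on $f=g=|x|^2$. If it makes fewer than $c\varepsilon^{-n/2}$ queries, with $c$ and $\varepsilon$ small, then some $a\in S$ has distance greater than $\sqrt{2\varepsilon}$ from all query points and from the output. Replace $g$ by the convex function

$$\max\{|x|^2,\ 2a^Tx-|a|^2+2\varepsilon\}.$$

The answers and the output remain the same. The output has value $0$, while the optimal value is now $-2\varepsilon$. Theorem 1 is sharp as well, since $e(|x|^2,U)\ge(\operatorname{diam}U)^2/4$.

EXAMPLE 2. Let $f=g=\varphi$. All points have objective value $0$. Whatever valid cuts are used, the prismatic lower bound on $U$ is at most $\min_U(\varphi-I_U\varphi)=-e(\varphi,U)$. Bounds inherited from larger simplices do not help, because convexity gives

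$$U'\subset U\ \Longrightarrow\ e(\varphi,U')\le e(\varphi,U). \tag{8}$$

Thus the gap can be reduced to $\varepsilon$ only by a partition with $e(\varphi,U)\le\varepsilon$ throughout. The next two theorems are therefore lower bounds for the prismatic method.

Call a radial subdivision process *data-independent* if it is given by a fixed infinite tree with root $S$, so that the data determine only where subdivision stops. Each node has between 2 and $n+1$ children. Longest-edge bisection with a fixed tie-breaking rule is an example. The functions in the following theorem are also used by Bonito *et al.* (2026) to bound the accuracy of sampling on tensor product grids.

THEOREM 3. *There is $c=c(S)>0$ such that, for every data-independent process and every sufficiently small $\varepsilon$, some function $\varphi(x)=|x_i-b|$ requires at least $c\varepsilon^{1-n}$ subdivisions before $e(\varphi,U)\le\varepsilon$ holds throughout.*

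*Proof.* Call a node *large* if its diameter is at least $4\sqrt n\,\varepsilon$. If there are finitely many large nodes, their children that are not large cover $S$. Comparing volumes, we can in any case select a finite set of at least $c'\varepsilon^{-n}$ large nodes.

Choose $i$ uniformly from $\{1,\dots,n\}$, and then $b$ uniformly from an interval of length $d$ containing the range of $x_i$ on $S$. A large node $U$ has an edge along which some coordinate ranges over an interval of length $w\ge4\varepsilon$. With probability at least $2\varepsilon/(nd)$, this coordinate is chosen and $b$ falls in the middle half of that interval. In this event, the interpolation error at the point of the edge with $x_i=b$ is at least $3w/8>\varepsilon$.

Hence, for some $(i,b)$, at least $c\varepsilon^{1-n}$ nodes have $e(\varphi,U)>\varepsilon$. By (8), the same inequality holds for their ancestors, so all these nodes must be generated and subdivided. □

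We now allow the subdivision to depend on the data in any way, and restrict only the supply of simplices. The proof is a Borel–Cantelli argument of the kind used in metric Diophantine approximation: a limited supply contains no simplex that is well aligned with a generic affine subspace.

THEOREM 4. *Let $\mathcal F$ be a countable family of $n$-simplices in $S$ such that*

$$\sum_{U\in\mathcal F}(\operatorname{vol}U)^\sigma<\infty \tag{9}$$

*for some $\sigma\ge1$. Then there are an affine subspace $A$ and a constant $c>0$ with the following property for $\varphi=\operatorname{dist}(\cdot,A)$. For all $0<\varepsilon\le1$, every cover of $S$ by simplices $U\in\mathcal F$ with $e(\varphi,U)\le\varepsilon$ has at least*

$$c\,\varepsilon^{-(n-3\sqrt{n\sigma})}$$

*members. For the family of all simplices obtainable from $S$ by splitting edges at their midpoints, one can take $\sigma=2\log_2(n+1)$.*

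*Proof.* At most $(n(n+1))^q$ simplices can be reached by $q$ successive midpoint splits, and each has volume $2^{-q}\operatorname{vol}S$. This proves the last assertion.

For the first assertion we may assume $\sigma<n/9$, since it is trivial otherwise. Put

$$\nu=\sqrt{n\sigma},\qquad k=\lfloor\nu\rfloor+1,\qquad j=n-k,\qquad a=\frac\sigma\nu,\qquad b=\frac{j+1-\sigma}{n+1}.$$

Then $n>9$, $3<\nu<n/3$, $j+1\ge2n/3$ and $b>0$.

For a $j$-dimensional affine subspace $A$, let $\pi$ be the orthogonal projection onto its normal space. Write $[w_1,\dots,w_j]$ for the $j$-volume of the parallelepiped spanned by $w_1,\dots,w_j$. We claim that for almost every $A$, with respect to the motion-invariant measure $dA$, there is a constant $C$ such that

$$[w_1,\dots,w_j]\le C(\operatorname{vol}U)^{-a}\prod_{i=1}^j|\pi w_i|, \tag{10}$$

$$\operatorname{vol}_j(U\cap A)\le C(\operatorname{vol}U)^{b} \tag{11}$$

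for all $U\in\mathcal F$ and all edge vectors $w_1,\dots,w_j$ of $U$.

To prove (10), let $G$ be a $k\times n$ matrix with independent standard normal entries. Only linearly independent $w_i$ need be considered. Gram–Schmidt orthogonalization gives $Gw_i=d_i\xi_i+\zeta_i$, where $\prod_id_i=[w_1,\dots,w_j]$, the $\xi_i$ are independent standard normal vectors in $\mathbb R^k$, and $\zeta_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Since $\nu<k$ and the normal density is bounded, $\sup_z\mathbb E|\xi_1+z|^{-\nu}$ is finite. Successive conditioning yields

$$\mathbb E\left(\frac{[w_1,\dots,w_j]}{\prod_i|Gw_i|}\right)^{\nu}\le C',$$

with $C'$ independent of the $w_i$. Multiply by $(\operatorname{vol}U)^\sigma$ and sum over all $U\in\mathcal F$ and their boundedly many tuples of edges. By (9) the resulting series has finite expectation, so its terms are almost surely bounded. The kernel of $G$ is a uniformly distributed $j$-dimensional subspace, and $|Gw|\le\|G\|\,|\pi w|$ when $A$ is parallel to it. This proves (10).

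For (11) we use the inequality of Schneider (1985): for every convex body $K\subset\mathbb R^n$ and $1\le j\le n-1$,

$$\int\operatorname{vol}_j(K\cap A)^{n+1}\,dA\le C(n,j)\,(\operatorname{vol}K)^{j+1}.$$

Together with (9), it shows that $\sum_U(\operatorname{vol}U)^{\sigma-j-1}\operatorname{vol}_j(U\cap A)^{n+1}$ has a finite integral. Its terms are therefore bounded for almost every $A$, which is (11).

Fix an $A$ that satisfies (10) and (11) and meets the interior of $S$. Let $U\in\mathcal F$ have $e(\varphi,U)\le\varepsilon$ and $Y=U\cap A\ne\emptyset$. Number its vertices $v^0,\dots,v^n$ so that $\varphi(v^0)$ is least, and put $w_i=v^i-v^0$. Let $\mu_i$ be the maximum over $Y$ of the barycentric coordinate $\lambda_i$.

On $Y$ we have $\varphi=0$, and hence $\sum_i\lambda_i\varphi(v^i)\le\varepsilon$. It follows that

$$\mu_i|\pi w_i|\le\mu_i\bigl(\varphi(v^i)+\varphi(v^0)\bigr)\le2\varepsilon .$$

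Moreover, $Y\subset v^0+\sum_{i=1}^n[0,\mu_i]\,w_i$. Project this parallelepiped orthogonally onto $A$. The volume formula for zonotopes and (10) give

$$\operatorname{vol}_jY\le\sum_{1\le i_1<\dots<i_j\le n}\mu_{i_1}\cdots\mu_{i_j}\,[w_{i_1},\dots,w_{i_j}]\le C\varepsilon^j(\operatorname{vol}U)^{-a}. \tag{12}$$

Take the geometric mean of (12) and (11) with weights $b/(a+b)$ and $a/(a+b)$. The volume of $U$ cancels, and we obtain

$$\operatorname{vol}_jY\le C\varepsilon^{\gamma},\qquad\gamma=\frac{jb}{a+b}. \tag{13}$$

Since $S\cap A$ has positive $j$-volume, a cover needs at least $c\varepsilon^{-\gamma}$ members. Finally,

$$\frac{ja}{b}=\nu\cdot\frac{n+1}{n}\cdot\frac{j}{j+1-\sigma}\le\nu\cdot\frac{10}{9}\cdot\frac65=\frac43\nu,$$

so that $\gamma\ge j-ja/b\ge n-1-\frac73\nu\ge n-3\nu$. □

REMARK. The derivation of (13) is valid whenever $0<\nu<k<n$ and $\sigma<j+1$. For midpoint splits with $n=200$, the choice $\sigma=15.3$, $k=42$, $\nu=41.9$ gives $\gamma>104$, which exceeds $n/2$. We do not know the smallest dimension in which every midpoint rule is suboptimal.

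## References

Arya, R., Arya, S., da Fonseca, G. D., and Mount, D. M. (2022), Optimal Bound on the Combinatorial Complexity of Approximating Polytopes, *ACM Transactions on Algorithms* **18**; arXiv:1910.14459.

Awerbuch, B. and Kleinberg, R. (2008), Online Linear Optimization and Adaptive Routing, *J. of Computer and System Sciences* **74**, 97–114.

Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Siegel, J. W. (2026), Sampling and Reconstruction of Convex Functions, arXiv:2606.04190.

Bronshteyn, E. M. and Ivanov, L. D. (1975), The Approximation of Convex Sets by Polyhedra, *Siberian Mathematical J.* **16**, 852–853.

Dudley, R. M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *J. of Approximation Theory* **10**, 227–236.

Ewald, G., Larman, D. G., and Rogers, C. A. (1970), The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space, *Mathematika* **17**, 1–20.

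Horst, R., Phong, T. Q., Thoai, N. V., and de Vries, J. (1991), On Solving a D.C. Programming Problem by a Sequence of Linear Programs, *J. of Global Optimization* **1**, 183–203.

Locatelli, M. and Raber, U. (2000), On Convergence of the Simplicial Branch-and-Bound Algorithm Based on $\omega$-Subdivisions, *J. of Optimization Theory and Applications* **107**, 69–79.

Lotov, A. V., Bushenkov, V. A., and Kamenev, G. K. (2004), *Interactive Decision Maps*, Kluwer, Boston.

Macbeath, A. M. (1952), A Theorem on Non-Homogeneous Lattices, *Annals of Mathematics* **56**, 269–293.

Maubach, J. M. (1995), Local Bisection Refinement for $n$-Simplicial Grids Generated by Reflection, *SIAM J. on Scientific Computing* **16**, 210–227.

Mirebeau, J.-M. and Cohen, A. (2012), Greedy Bisection Generates Optimally Adapted Triangulations, *Mathematics of Computation* **81**, 811–837.

Nemirovsky, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

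Pirani, F. M. (2026), DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity, arXiv:2609.28319.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Rote, G. (1992), The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions, *Computing* **48**, 337–361.

Schneider, R. (1985), Inequalities for Random Flats Meeting a Convex Body, *J. of Applied Probability* **22**, 710–716.

Tuy, H. (1991), Effect of the Subdivision Strategy on Convergence and Efficiency of Some Global Optimization Algorithms, *J. of Global Optimization* **1**, 23–36.
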